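# Estimating a distribution function in the presence of arbitrary known heteroscedastic errors: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Each member of a random sample from an unknown distribution function $F$ is observed once, with an independent additive error $U_j$ whose law is known and may change arbitrarily with $j$. We prove that an estimator consistent for every $F$ exists if and only if $\sum_j E|E(e^{itU_j}\mid U_j+V)|^2$ diverges for every real $t$ and every random variable $V$ independent of the errors. When the condition holds, $F$ can be estimated in the Lévy metric uniformly over all distributions, with distribution-free confidence bands. When it fails, consistency is impossible even for smooth densities. The usual Fourier condition is sufficient but not necessary.

If $F$ has polynomially bounded tails, only multiples of one explicit $V$ are needed, and the partial sums determine the finite-sample minimax risk up to fixed powers. If the errors have a uniformly bounded moment of order greater than one, the condition says that their characteristic functions do not, on any interval, form the Fourier transform of an integrable $\ell^2$-valued function. For unrestricted $F$, no countable family of series tests can replace the condition.

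**Keywords:** Distribution function; Measurement errors; Deconvolution; Heteroscedasticity; Consistency; Confidence bands; Wiener's lemma

## 1. Introduction

Measurements are often pooled from sources of unequal quality. A sky catalogue reports a separate uncertainty for each object, and a medical study may combine many sensors and laboratories. Each error distribution is then represented by a single observation. Before choosing a correction for the errors, one would like to know whether such data determine the underlying distribution at all.

For a common error law the question is classical. The distribution is identified exactly when the characteristic function of the error vanishes on no interval. Devroye (1989) constructed a consistent density estimator when that function is nonzero almost everywhere. Rates were obtained by Carroll and Hall (1988) and Fan (1991), and for distribution functions by Hall and Lahiri (2008) and Dattner et al. (2011). Mynbaev et al. (2026) treat distribution functions without global smoothness.

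For errors with different characteristic functions $\varphi_j$, the closest earlier work is Delaigle and Meister (2008). The variance of their kernel estimator is governed by

$$
\sum_{j=1}^n|\varphi_j(t)|^2. \tag{1}
$$

They proved consistency and optimal rates under regularity conditions. For normal and related errors with growing scales, they also showed that divergence of (1) is necessary. Fourier conditions remain the working assumptions in recent studies such as Thiam (2026). Likelihood methods have been developed for heteroscedastic normal errors (Soloff et al., 2025; Kim and Sen, 2026).

Wang, Fan and Wang (2010) integrated the estimator of Delaigle and Meister, bounded its risk in terms of (1), and compared it with simulation extrapolation. They identified the single observation per error law as the main difficulty, offered the Fourier method for arbitrary errors, and left confidence bands for that method open. Their work leaves a basic question unanswered: for which sequences of error laws can any method recover the distribution function?

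We answer this question for independent errors with known laws, with no restriction on their shapes, scales or moments. The answer is obtained by replacing the characteristic functions in (1) with conditional ones. It is in the spirit of the series criteria of Kakutani (1948) and Shepp (1965). Those criteria separate two given laws, however, and pairwise separation does not in general yield a consistent estimator (Mauldin et al., 1983). Our proofs use Wiener's (1932) local inversion argument. They also use the duality between two-point bounds and linear estimators due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019).

Section 2 states the criterion, two explicit forms of it, and finite-sample risk bounds. Section 3 gives examples in which the Fourier condition is too strong, and shows that no countable collection of series decides the general problem. Section 4 is a discussion. Proofs are in the Appendix.

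## 2. Estimation methods and their limits

We observe

$$
Y_j=X_j+U_j,\qquad j=1,2,\ldots, \tag{2}
$$

where all the $X_j$ and $U_j$ are independent. The $X_j$ have a common unknown distribution function $F$. The error $U_j$ has a known law $\mu_j$ on $\mathbb R$, with characteristic function $\varphi_j$. Write $P_F$ for the law of the infinite sequence $(Y_j)$. An estimator $\widehat F_n$ is a distribution function computed from $Y_1,\ldots,Y_n$. Its error is measured by the Lévy distance

$$
d(F,G)=\inf\{\varepsilon>0:\ F(x-\varepsilon)-\varepsilon\le G(x)\le F(x+\varepsilon)+\varepsilon\ \text{ for all }x\},
$$

which metrizes weak convergence.

### 2.1. Arbitrary errors

For a real random variable $V$ independent of the errors, and $n\le\infty$, define

$$
D_n(t,V)=\sum_{j=1}^n E\left|E\left(e^{itU_j}\mid U_j+V\right)\right|^2. \tag{3}
$$

Consider the condition

$$
D_\infty(t,V)=\infty\quad\text{for every }t\in\mathbb R\text{ and every }V. \tag{C}
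$$

**Theorem 1**—Let $\mu_1,\mu_2,\ldots$ be arbitrary probability laws on $\mathbb R$.

(a) If (C) holds, there are estimators $\widehat F_n$ and numbers $\varepsilon_n\to0$, constructed from the error laws alone, such that for every $n$

$$
\sup_F P_F\{d(\widehat F_m,F)>\varepsilon_m\text{ for some }m\ge n\}\le\varepsilon_n. \tag{4}
$$

The supremum is over all distribution functions.

(b) If (C) fails, then for every $\eta>0$ there are $F_0\ne F_1$, whose densities have bounded derivatives of all orders, such that $P_{F_1}\ll P_{F_0}$ and the total variation distance between $P_{F_0}$ and $P_{F_1}$ is at most $\eta$. No estimator is consistent in probability at both $F_0$ and $F_1$.

Consistency at each smooth density therefore implies uniform consistency over all distributions.

**Remark 1**—Under (C), with probability at least $1-\varepsilon_n$, the bands

$$
\widehat F_m(x-\varepsilon_m)-\varepsilon_m\le F(x)\le \widehat F_m(x+\varepsilon_m)+\varepsilon_m
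$$

hold simultaneously for all $x$ and all $m\ge n$. If $F$ is continuous, their maximal width tends to zero almost surely.

If $F$ has a density $f$, put $h=\varepsilon_n^{1/2}$. By (4), almost surely the density $\{\widehat F_n(x+h)-\widehat F_n(x-h)\}/(2h)$ converges to $f$ at all its Lebesgue points. By Scheffé's lemma it converges in $L^1$. Thus (C) is also necessary and sufficient for universally $L^1$-consistent density estimation.

**Remark 2**—Lemma 1 in the Appendix gives

$$
D_n(t,V)\ge|\varphi_V(s-t)|^2\sum_{j\le n}|\varphi_j(s)|^2\qquad\text{for all }s, \tag{5}
$$

where $\varphi_V$ is the characteristic function of $V$. Hence divergence of (1) on a dense set implies (C).

For finite $n$, (1) equals $\inf_V D_n(t,V)$. Indeed, if $V$ is uniform on $[-L,L]$, the laws of $(U_j,U_j+V)$ and $(U_j,V)$ merge in total variation as $L\to\infty$. The Fourier condition thus lets the least favourable $V$ change with the sample size, whereas (C) holds it fixed.

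**Remark 3**—The estimator in Theorem 1 is a monotone version of a kernel-type statistic $c+\sum_jh_j(Y_j-x)$, the form used by Wang et al. (2010). Its kernels are chosen by a convex program that controls the worst-case bias and variance (Lemma 4).

### 2.2. Distributions with polynomial tails

A mild restriction on $F$ removes the need to consider every $V$. Fix $p>1$. For a finite measure $\nu$, put

$$
w(x)=(1+|x|)^{-p},\qquad \|\nu\|_w=\sup_x\frac{|\nu|((x-1,x+1))}{w(x)}.
$$

Let $\mathcal T_B=\{F:\|F\|_w\le B\}$ and $\mathcal T=\bigcup_B\mathcal T_B$. The class $\mathcal T$ contains every distribution with a finite $p$th absolute moment. It imposes no smoothness.

Let $K$ be a Schwartz probability density whose characteristic function is positive on $(-1,1)$ and zero elsewhere. For example, take the normalized square of the Fourier transform of an even smooth function that is positive on $(-1/2,1/2)$ and zero elsewhere. Let $V_p$ have density $\kappa=(K*w)/\int w$. Define

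$$
\delta_n=\inf\Big\{\delta\in(0,1]:\ \inf_{|t|\le1/\delta}D_n(t,V_p/\delta)\ge\delta^{-2p-4}\Big\},
$$

with $\delta_n=1$ if the set is empty.

**Theorem 2**—Let the error laws be arbitrary.

(a) If $D_\infty(t,V_p/\delta)=\infty$ for all rational $t$ and all rational $\delta\in(0,1]$, some estimator is almost surely consistent at every $F\in\mathcal T$. Otherwise, no estimator is consistent in probability at every $F\in\mathcal T$.

(b) Let $q=\min\{1,(p-1)/2\}$ and $B\ge\|\kappa\|_w+1$. For every $n$,

$$
c\,\delta_n^{\,2p+6}\le\inf_{\widehat F_n}\sup_{F\in\mathcal T_B}E_F\,d(\widehat F_n,F)\le C\,\delta_n^{\,q/2}, \tag{6}
$$

where $c,C>0$ depend only on $p$, $B$ and $K$.

**Remark 4**—The constants do not depend on the errors, so (6) also covers triangular arrays. The minimax risk decays at least as a power of $n$, or at least as a power of $\log n$, exactly when $\delta_n$ does. The two exponents in (6) differ, and we do not claim that either is sharp.

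### 2.3. Errors with bounded moments

We return to unrestricted $F$. If the errors have, for example, bounded means and variances, then $V$ can be eliminated altogether. Write $\widehat g(t)=\int e^{itx}g(x)\,dx$ and

$$
S_g(x)=\Big\{\sum_{j=1}^\infty|E\,g(x-U_j)|^2\Big\}^{1/2}.
$$

**Theorem 3**—Suppose that $\sup_jE|U_j|^p<\infty$ for some $p>1$. The following are equivalent.

1. Condition (C) fails.
2. There are a nonempty open interval $J$ and measurable functions $a_j$ such that $\int(\sum_j|a_j|^2)^{1/2}<\infty$ and $\varphi_j=\widehat a_j$ on $J$ for every $j$.
3. $\int S_g<\infty$ for some nonzero Schwartz function $g$ with $\widehat g$ compactly supported.

**Remark 5**—Plancherel's identity gives $\int S_g^2=(2\pi)^{-1}\int|\widehat g|^2\sum_j|\varphi_j|^2$. The Fourier sum therefore measures the $L^2$ norm of $S_g$. Theorem 3 shows that consistency is decided by the $L^1$ norm of the same function.

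## 3. Examples

### 3.1. Errors with growing scales

**Proposition 1**—Let $U$ have a bounded density, finite moments of all orders, and characteristic function $\varphi$. Let $U_j$ have the law of $j^\gamma U$, where $\gamma>0$.

(a) If $\int|\varphi(u)|^2|u|^{1/\gamma}\,du=\infty$, then (C) holds.

(b) If $\int|\varphi(u)|^2|u|^{1/\gamma+\varepsilon}\,du<\infty$ for some $\varepsilon>0$, then (C) fails.

Table 1 lists some consequences. Its first row concerns the exponential errors discussed by Wang et al. (2010).

**Table 1.** Admissible growth when the $j$th error has scale $j^\gamma$.

| Error law | Series (1) diverges for $t\ne0$ | A consistent estimator exists for all $F$ |
|---|---|---|
| Exponential | $\gamma\le1/2$ | $\gamma\le1$ |
| Laplace | $\gamma\le1/4$ | $\gamma\le1/3$ |
| Gamma with shape $\alpha\ge1$ | $\gamma\le1/(2\alpha)$ | $\gamma\le1/(2\alpha-1)$ |

### 3.2. Convergent errors and series tests

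The Fourier condition can be too strong even when the errors do not spread out. Let $\phi$ be the standard normal density, and put

$$
\pi_\ell(x)=(1-2^{-\ell})K(x)+2^{-\ell}\phi(x-\ell),\qquad \ell\ge1. \tag{7}
$$

Form an error sequence from $N_1$ copies of $\pi_1$, then $N_2$ copies of $\pi_2$, and so on, where $1\le N_\ell<\infty$. These errors have smooth densities and converge in total variation. Their moments of each order are uniformly bounded.

Set $b_\ell=2^{-\ell}N_\ell^{1/2}$. For $|t|>1$, the series (1) sums to $e^{-t^2}\sum_\ell b_\ell^2$.

**Theorem 4**—(a) For these sequences, (C) holds if and only if $\sum_\ell b_\ell=\infty$.

(b) Let $c_1,c_2,\ldots$ be any functions from probability laws to $[0,\infty)$. There are two sequences of this form, one satisfying (C) and one violating it, such that for every $m$ the series $\sum_jc_m(\mu_j)$ either converges for both or diverges for both.

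**Remark 6**—By Theorem 2(a), countably many series decide consistency under a polynomial tail bound. By Theorem 4(b), no countable family does so for unrestricted $F$. The uncountable family in (C) is therefore unavoidable in a series criterion.

## 4. Discussion

Condition (C) settles when one observation from each of a sequence of known error laws determines an arbitrary distribution function. The same condition governs pointwise consistency, uniform consistency, shrinking confidence bands and density estimation.

The conditioning in (3) has a simple interpretation. An observation reveals roughly where its error fell, and some parts of an error distribution preserve more detail than others. With a wide exponential error, the useful observations are those whose errors fell near the jump of the density. Weights that depend only on $\varphi_j(t)$ cannot single them out.

Several questions remain. The radii in Theorem 1 come from a compactness argument and are not explicit, and Theorem 2 determines the risk only up to powers. Our bands concern a new estimator, and we have not studied its computation. Finally, we do not claim that (C) is necessary when $X$ is known to be bounded, since analytic continuation then supplies further information.

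## Appendix

### Preliminary lemmas

We identify densities and distribution functions with their measures. All measures are finite. We write $\|\nu\|$ for the total variation norm, $\Delta_a$ for the unit mass at $a$, and $e_t(x)=e^{itx}$. The *spectrum* of $\nu$ is the support of $\widehat\nu(t)=\int e_t\,d\nu$. For a function $k$, put $k_\delta(x)=\delta k(\delta x)$.

For a complex measure $\nu$ and a positive measure $G$, let $\chi(\nu\mid G)=\int|d\nu/dG|^2\,dG$ if $\nu\ll G$, and let it be infinite otherwise. Equivalently, $\chi(\nu\mid G)$ is the least constant, if there is one, such that

$$
\Big|\int h\,d\nu\Big|^2\le\chi(\nu\mid G)\int|h|^2\,dG \tag{8}
$$

for all bounded measurable $h$. For $n\le\infty$, put

$$
I_n(\nu\mid G)=\sum_{j\le n}\chi(\nu*\mu_j\mid G*\mu_j).
$$

This quantity does not increase when $G$ is increased, or when $\nu$ is replaced by its real or imaginary part. Also $I_n(a\nu\mid bG)=|a|^2b^{-1}I_n(\nu\mid G)$ for $a\ne0$ and $b>0$.

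**Lemma 1**—(a) If $V$ has law $G$, then $D_n(t,V)=I_n(e_{-t}G\mid G)$, and (5) holds.

(b) For every nonzero complex measure $\rho$, we have $I_n(\nu*\rho\mid G*|\rho|)\le\|\rho\|\,I_n(\nu\mid G)$.

(c) Let $F_0,F_1$ be probability laws with $I=I_n(F_1-F_0\mid F_0)<\infty$, where $n\le\infty$. The law of the first $n$ observations under $F_1$ is absolutely continuous with respect to their law under $F_0$. The total variation distance between the two is at most $\frac12(e^I-1)^{1/2}$.

*Proof.* (a) We have $|E(e^{itU_j}\mid U_j+V)|=|E(e^{-itV}\mid U_j+V)|$. The second conditional expectation is the density of $(e_{-t}G)*\mu_j$ with respect to $G*\mu_j$, evaluated at $U_j+V$. Taking $h=e_s$ in (8) gives (5).

(b) Apply (8) to each translate of $h$, and then use the Cauchy–Schwarz inequality with respect to $|\rho|$. This gives

$$
\Big|\int h\,d(\nu*\rho)\Big|^2\le\chi(\nu\mid G)\,\|\rho\|\int|h|^2\,d(G*|\rho|).
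$$

Apply this to each pair $\nu*\mu_j$, $G*\mu_j$, and sum.

(c) The likelihood ratio of $m\le n$ observations has second moment

$$
\prod_{j\le m}\{1+\chi((F_1-F_0)*\mu_j\mid F_0*\mu_j)\}\le e^I.
$$

For $n=\infty$, the likelihood ratios form an $L^2$-bounded martingale, whose limit is the required density. The distance bound follows from the Cauchy–Schwarz inequality. ∎

**Lemma 2**—Let $V$ have law $G$, let $a\ne0$, and put $M=G*(\Delta_0+\Delta_a)/2$. Let $\nu$ be the real or the imaginary part of $(e_{-t}G)*(\Delta_0-\Delta_a)$. Then

$$
\nu(\mathbb R)=0,\qquad|\nu|\le2M,\qquad I_n(\nu\mid M)\le4D_n(t,V).
$$

At least one of the two choices of $\nu$ is nonzero.

*Proof.* The first two statements are immediate. The third is Lemma 1(a,b) with $\rho=\Delta_0-\Delta_a$. The complex measure has transform $\varphi_V(s-t)(1-e^{isa})$, which does not vanish identically near $s=t$. ∎

The next lemma carries Wiener's inversion argument over to $I_n$. Fix a Schwartz function $\tau$ with $\widehat\tau=1$ on $[-1,1]$.

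**Lemma 3**—Suppose that $\widehat\nu(t)\ne0$. Put $\nu'=e_t\nu/\widehat\nu(t)$ and $r=\tau_\delta-\nu'*\tau_\delta$. Then

$$
\|r\|\le\frac{C}{|\widehat\nu(t)|}\int\min(1,\delta|x|)\,d|\nu|(x). \tag{9}
$$

In particular, $\|r\|\le1/2$ for small $\delta$. Whenever $\|r\|\le1/2$, put $\rho=\Delta_0+\sum_{m\ge1}r^{*m}$. For every nonzero integrable $k$ with spectrum in $[-\delta,\delta]$,

$$
I_n\big(e_{-t}k\mid G*|\rho|*|k|\big)\le\frac{2\|k\|}{|\widehat\nu(t)|^2}\,I_n(\nu\mid G). \tag{10}
$$

*Proof.* Since $\nu'(\mathbb R)=1$, we have $r=\int\{\tau_\delta-\tau_\delta(\cdot-x)\}\,d\nu'(x)$. The integrand has $L^1$ norm at most $C\min(1,\delta|x|)$, which proves (9).

Next, $\|\rho\|\le2$. On $[-\delta,\delta]$ we have $\widehat r=1-\widehat{\nu'}$, so $\widehat\rho\,\widehat{\nu'}=1$ there. Hence $k=\nu'*\rho*k$. Multiplication by $e_{-t}$ gives

$$
e_{-t}k=\widehat\nu(t)^{-1}\,\nu*\{e_{-t}(\rho*k)\}.
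$$

Now apply Lemma 1(b) and $|\rho*k|\le|\rho|*|k|$. ∎

For the duality argument we use laws on the compact space $\overline{\mathbb R}=[-\infty,\infty]$, with $\pm\infty+u=\pm\infty$. The definitions of $\chi$ and $I_n$ are unchanged. Write $I_A$ when the sum runs over an index set $A$.

**Lemma 4**—Let $\mathcal K$ be a nonempty, convex, weakly compact set of laws on $\overline{\mathbb R}$. Let $\psi$ be real and continuous on $\overline{\mathbb R}$, let $A$ be finite, and let $\lambda>0$. The function

$$
u_A(F,G)=\int\psi\,d(F-G)-\frac{I_A(F-G\mid F+G)}{4\lambda}
$$

is upper semicontinuous on $\mathcal K^2$. If $\max u_A<\varepsilon$, some statistic $c+\sum_{j\in A}h_j(Y_j)$ estimates $\int\psi\,dF$ with absolute bias at most $\varepsilon$ and variance at most $\varepsilon/(2\lambda)$, for every $F\in\mathcal K$.

*Proof.* For real continuous functions $h_j$ on $\overline{\mathbb R}$, put

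$$
b_h(F)=\int\psi\,dF-\sum_{j\in A}E_Fh_j(Y_j),\qquad v_h(F)=\sum_{j\in A}E_Fh_j(Y_j)^2,
$$

$$
\Phi(h;F,G)=b_h(F)-b_h(G)+\lambda\{v_h(F)+v_h(G)\}.
$$

By dominated convergence, $x\mapsto Eh(x+U_j)$ is continuous on $\overline{\mathbb R}$ whenever $h$ is. Thus $\Phi$ is continuous and affine in $(F,G)$. It is convex in $h$ and continuous in the supremum norm.

Continuous functions are dense in each $L^2((F+G)*\mu_j)$, so completing the square gives $\inf_h\Phi=u_A$. This proves upper semicontinuity.

Sion's (1958) theorem allows the infimum and supremum of a separately continuous convex–concave function on convex sets to be exchanged when one set is compact. Hence some $h$ satisfies $\Phi(h;F,G)\le\varepsilon$ on $\mathcal K^2$. Taking $G=F$ gives $v_h(F)\le\varepsilon/(2\lambda)$. Dropping the nonnegative terms gives $|b_h(F)-b_h(G)|\le\varepsilon$. Take $c=b_h(G_0)$ for any fixed $G_0\in\mathcal K$. ∎

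**Lemma 5**—Condition (C) is equivalent to

$$
I_\infty(\nu\mid G)=\infty\quad\text{for every complex }\nu\ne0\text{ and every positive }G\text{ on }\mathbb R. \tag{11}
$$

*Proof.* By Lemma 1(a), (11) implies (C).

Suppose that (11) fails for $\nu$ and $G$. We may assume $G\ne0$. Choose $t$ with $\widehat\nu(t)\ne0$, and apply Lemma 3 with small $\delta$ and $k=K_\delta$. If $R$ is $G*|\rho|$ normalized to have mass one, then

$$
I_\infty(e_{-t}K_\delta\mid R*K_\delta)<\infty.
$$

The probability law $Q=\sum_{m\ge0}2^{-m-1}R^{*m}$ satisfies $R*Q\le2Q$. Convolving with $e_{-t}Q$ and using Lemma 1(b), we obtain

$$
I_\infty\big(e_{-t}(K_\delta*Q)\mid2K_\delta*Q\big)<\infty.
$$

Thus (C) fails for $V$ with law $K_\delta*Q$. ∎

Two constructions are shared by the next proofs. Let $\psi_\varepsilon$ equal one on $[-\infty,0]$, equal zero on $[\varepsilon,\infty]$, and be linear in between. Then

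$$
F(z)\le F^\varepsilon(z):=\int\psi_\varepsilon(x-z)\,dF(x)\le F(z+\varepsilon).
$$

Given numbers $T(z)$ on a finite set $\mathcal Z$, define a distribution function by

$$
\widehat F(x)=
\begin{cases}
\min\big[1,\max(\{0\}\cup\{T(z):z\in\mathcal Z,\ z\le x\})\big],&x<\max\mathcal Z,\\
1,&x\ge\max\mathcal Z.
\end{cases} \tag{12}
$$

### Proof of Theorem 1

**Part (b).** Suppose that $D_\infty(t,V)<\infty$. Take $M$ and $\nu\ne0$ from Lemma 2 with $a=1$. For $0<\zeta\le1/2$, put

$$
F_0=M*\phi,\qquad F_1=(M+\zeta\nu)*\phi.
$$

These are distinct probability laws with the stated smoothness. By Lemmas 1(b) and 2,

$$
I_\infty(F_1-F_0\mid F_0)\le4\zeta^2D_\infty(t,V).
$$

Lemma 1(c) gives absolute continuity, and gives the distance bound for small $\zeta$. By absolute continuity, an estimator that converges to $F_0$ in $P_{F_0}$-probability also converges to $F_0$ in $P_{F_1}$-probability.

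**Part (a).** Assume (C), and fix $\varepsilon\in(0,1)$.

*Step 1: separation on the extended line.* Let $F\ne G$ be laws on $\overline{\mathbb R}$. If their masses differ at an infinite point, that point contributes the same positive amount to every term of $I_\infty(F-G\mid F+G)$. Otherwise their restrictions to $\mathbb R$ differ, and (11) applies. In both cases the series diverges. Each term is at most 2, so it still diverges after finitely many terms are removed.

*Step 2: a grid whose size does not depend on $F$.* Let $F_m$ be the empirical distribution function of $X_1,\ldots,X_m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we can choose $m$ so that $P(\sup|F_m-F|>\varepsilon)\le\varepsilon/3$ for every $F$. Choose $L$ with $P(\max_{i\le m}|U_i|>L)\le\varepsilon/3$.

Let $\mathcal Z$ consist of the points of $\varepsilon\mathbb Z$ within $L+\varepsilon$ of one of $Y_1,\ldots,Y_m$. It has at most $N=m(2L/\varepsilon+3)$ points. When $\max_{i\le m}|U_i|\le L$, it meets $[X_i,X_i+\varepsilon)$ for each $i\le m$.

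*Step 3: estimation on the grid.* In Lemma 4, let $\mathcal K$ consist of all laws on $\overline{\mathbb R}$. Take $\psi=\psi_\varepsilon$, $\lambda=2N/\varepsilon^2$ and $A=\{m+1,\ldots,n\}$. By Step 1, as $n\to\infty$, $u_A$ decreases to $-\infty$ off the diagonal and equals zero on it. The decreasing compact sets $\{u_A\ge\varepsilon\}$ have empty intersection, so one of them is empty. Fix such an $n$, and put

$$
T(z)=c+\sum_{j\in A}h_j(Y_j-z).
$$

The law of $X_j-z$ belongs to $\mathcal K$. Hence $T(z)$ estimates $F^\varepsilon(z)$ with absolute bias at most $\varepsilon$ and variance at most $\varepsilon^3/(4N)$. The grid is independent of the observations indexed by $A$. By Chebyshev's inequality and a union bound, with probability at least $1-\varepsilon/4$,

$$
F(z)-2\varepsilon\le T(z)\le F(z+\varepsilon)+2\varepsilon\qquad\text{for all }z\in\mathcal Z. \tag{13}
$$

*Step 4: the Lévy bound.* With probability at least $1-\varepsilon$, (13) holds, $\sup|F_m-F|\le\varepsilon$, and $\max_{i\le m}|U_i|\le L$. Work on this event, and define $\widehat F$ by (12).

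For $x<\max\mathcal Z$, (13) gives $\widehat F(x)\le F(x+\varepsilon)+2\varepsilon$. The same bound holds for $x\ge\max\mathcal Z$, because there $F_m(x)=1$.

For the lower bound, if no $X_i$ with $i\le m$ is at most $x-\varepsilon$, then $F(x-\varepsilon)\le\varepsilon$. Otherwise take the largest such $X_i$ and a point $z\in\mathcal Z\cap[X_i,X_i+\varepsilon)$. Then $z\le x$ and

$$
F(z)\ge F_m(x-\varepsilon)-\varepsilon\ge F(x-\varepsilon)-2\varepsilon.
$$

In both cases $\widehat F(x)\ge F(x-\varepsilon)-4\varepsilon$. Therefore $d(\widehat F,F)\le4\varepsilon$.

*Step 5: all sample sizes.* Apply the construction with $\varepsilon=2^{-r}$, using strictly increasing sample sizes $n_r$. For $n_r\le n<n_{r+1}$, use the $r$th estimator and put $\varepsilon_n=2^{2-r}$. The probability in (4) is at most $\sum_{s\ge r}2^{-s}\le\varepsilon_n$. For $n<n_1$, use any estimator and put $\varepsilon_n=2$. ∎

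### Proof of Theorem 2

Constants may depend on $p$, $B$ and $K$. Splitting the convolution integral according to which argument is at least $|x|/2$ in absolute value shows that $w*w\le Cw$. Also $w(x+u)\asymp w(x)$ for bounded $u$. Consequently

$$
|\nu|*w\le C\|\nu\|_w\,w,\qquad cw\le\kappa\le Cw. \tag{14}
$$

For $0<\delta\le1$ we have $w(x)\le w(\delta x)\le\delta^{-p}w(x)$, and hence

$$
c\delta w\le\kappa_\delta\le C\delta^{1-p}w,\qquad|\tau_\delta|\le C\delta^{1-p}w. \tag{15}
$$

The function $\kappa_\delta$ is the density of $V_p/\delta$, and its spectrum lies in $[-\delta,\delta]$. The class $\mathcal T_B$ is convex, tight and weakly closed. Since $q<p-1$, its members satisfy $\int|x|^q\,dF\le C$.

*Step 1: a comparison inequality.* We show that there is $C_1\ge1$ such that, for $F,G\in\mathcal T_B$, $\nu=F-G$, $\delta\in(0,1]$ and $n\le\infty$,

$$
|\widehat\nu(t)|\ge C_1\delta^q\quad\Longrightarrow\quad D_n(t,V_p/\delta)\le C\delta^{-2p-2}I_n(\nu\mid F+G). \tag{16}
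$$

Since $\min(1,\delta|x|)\le\delta^q|x|^q$, (9) gives $\|r\|\le1/2$ if $C_1$ is large enough. Moreover $|\widehat\nu(t)|\ge\delta$, so (14) and (15) give $|r|\le C\delta^{-p}w$.

If $x_1+\cdots+x_m=x$, some $|x_i|$ is at least $|x|/m$. Therefore

$$
|r^{*m}(x)|\le m\|r\|^{m-1}\sup_{|y|\ge|x|/m}|r(y)|\le C\delta^{-p}m^{p+1}2^{-m}w(x).
$$

Summing over $m$ gives $|\rho|\le\Delta_0+C\delta^{-p}w$. It follows that

$$
(F+G)*|\rho|*\kappa_\delta\le C\delta^{1-2p}w\le C\delta^{-2p}\kappa_\delta.
$$

Now (10) with $k=\kappa_\delta$ proves (16).

*Step 2: the upper bound in (6).* If the set defining $\delta_n$ is empty, the bound is trivial. Otherwise let $\delta$ belong to it, and put $\varepsilon=\delta^{q/2}$. By (16), each pair $F,G\in\mathcal T_B$ satisfies at least one of

$$
I_n(\nu\mid F+G)\ge c_1\delta^{-2},\qquad\sup_{|t|\le1/\delta}|\widehat\nu(t)|\le C_1\delta^q. \tag{17}
$$

Consider the second case. The function $F^\varepsilon$ is the distribution function of $X$ minus an independent uniform variable on $[0,\varepsilon]$. Fourier inversion gives

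$$
|F^\varepsilon(z)-G^\varepsilon(z)|\le\frac1{2\pi}\int\frac{|\widehat\nu(t)|}{|t|}\min\Big(1,\frac2{\varepsilon|t|}\Big)\,dt.
$$

Use $|\widehat\nu(t)|\le C|t|^q$ for $|t|\le\delta$, use (17) for $\delta<|t|\le1/\delta$, and use $|\widehat\nu|\le2$ elsewhere. The right side is then at most

$$
C\{\delta^q+\delta^q\log(1/\delta)+\delta/\varepsilon\}\le C_2\varepsilon.
$$

Apply Lemma 4 with $\mathcal K=\mathcal T_B$, $A=\{1,\ldots,n\}$, $\psi=\psi_\varepsilon(\cdot-z)$ and $\lambda=c_1\delta^{-2}/4$. In the first case of (17), $u_A\le0$. In the second, $u_A\le C_2\varepsilon$. For each $z$ we thus obtain an estimator $T(z)$ of $F^\varepsilon(z)$ with absolute bias at most $C\varepsilon$ and variance at most $C\varepsilon\delta^2$.

Let $\mathcal Z=\{z\in\varepsilon\mathbb Z:|z|\le\delta^{-1/2}+1\}$. This set has at most $C\delta^{-1/2}/\varepsilon$ points. Hence $W=\max_{\mathcal Z}|T-F^\varepsilon|$ satisfies

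$$
E_FW\le C\varepsilon+C\delta^{3/4}\le C\varepsilon.
$$

By Markov's inequality, $P(|X|\ge\delta^{-1/2})\le C\varepsilon$. The estimator (12) therefore satisfies $d(\widehat F,F)\le W+C\varepsilon$. Taking the infimum over admissible $\delta$ proves the upper bound.

*Step 3: the lower bound in (6).* Since $D_n\le n$, we have $\delta_n>0$. Put $\delta=\delta_n/2$. There is $t$ with $|t|\le1/\delta$ and $D_n(t,V_p/\delta)<\delta^{-2p-4}$.

Fix $a_0$ with $\kappa(-a_0)\le\kappa(0)/2$. Apply Lemma 2 with $G=\kappa_\delta$ and $a=a_0/\delta$, taking the real part. The density $\nu$ is at least $\delta\kappa(0)/2$ at zero, and its derivative is bounded by $C(\delta|t|+\delta^2)\le C$. It therefore gives mass at least $c\delta^2$ to some interval. Also, the density $M$ is bounded by a constant and by $C\delta^{1-p}w$.

Put $\eta=c_0\delta^{2p+4}$ and

$$
F_0=(1-\eta)\kappa+\eta M,\qquad F_1=F_0+\eta\nu/2.
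$$

For a sufficiently small constant $c_0\le1/2$, both laws belong to $\mathcal T_B$. Furthermore,

$$
I_n(F_1-F_0\mid F_0)\le\frac\eta4I_n(\nu\mid M)\le c_0.
$$

By Lemma 1(c), the two laws of the sample are within $1/2$ in total variation.

The density of $F_0$ is bounded by a constant, so

$$
d(F_0,F_1)\ge c\sup_x|F_0(x)-F_1(x)|\ge c\delta^{2p+6}.
$$

By the triangle inequality, the risks of any estimator at $F_0$ and $F_1$ sum to at least $d(F_0,F_1)/2$. This completes part (b).

*Step 4: part (a).* Suppose that $D_\infty(t,V_p/\delta)<\infty$ for some real $t$ and $\delta\in(0,1]$. The laws $F_0,F_1$ constructed for Theorem 1(b) then belong to $\mathcal T$, so no estimator is consistent on $\mathcal T$. Their difference has a nonzero transform at some rational $t'$. By (16), $D_\infty(t',V_p/\delta')<\infty$ for all small rational $\delta'$. Thus divergence at rational arguments implies divergence at all arguments.

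Now assume this divergence. For finite $n$, $D_n$ is continuous in $t$, because conditional expectation is an $L^2$ contraction. By monotonicity in $n$ and compactness, $\inf_{|t|\le1/\delta}D_n(t,V_p/\delta)\to\infty$ for each $\delta$. Hence $\delta_n\to0$.

By part (b), there are increasing sample sizes $n_r$ and estimators with risk at most $2^{-r}$ on $\mathcal T_{\|\kappa\|_w+r}$. Use the $r$th estimator for $n_r\le n<n_{r+1}$. For each $F\in\mathcal T$ the expected losses are summable in $r$, so the losses tend to zero almost surely. ∎

### Proof of Theorem 3

Define $w$ with the exponent $p$ of the theorem. Markov's inequality gives $\sup_j\|\mu_j\|_w<\infty$. It also gives an $L$ with $P(|U_j|\le L)\ge1/2$ for all $j$. Using (14), we obtain

$$
cw\le w*\mu_j\le Cw\qquad\text{for all }j. \tag{18}
$$

*1 implies 2.* By Lemma 5, $I_\infty(\nu\mid G)<\infty$ for some nonzero $\nu$ and $G$. Apply Lemma 3 at a point where $\widehat\nu(t)\ne0$, with a Schwartz function $k$ whose transform equals one near zero. Put $g=e_{-t}k$.

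Since $|k|\le Cw$, (18) shows that every $G*|\rho|*|k|*\mu_j$ is bounded by the same positive integrable function $H=C\,G*|\rho|*w$. By (10), $\int S_g^2/H<\infty$. The Cauchy–Schwarz inequality gives $\int S_g<\infty$. Since $\widehat g=1$ near $t$, statement 2 holds with $a_j=g*\mu_j$.

*2 implies 3.* Let $g$ be any nonzero Schwartz function with compact spectrum in $J$. Then $g*\mu_j=g*a_j$. Minkowski's inequality gives $S_g\le|g|*(\sum_j|a_j|^2)^{1/2}$, which is integrable.

*3 implies 1.* For large $b$ we have $g=\tau_b*g$. Minkowski's inequality gives

$$
S_g\le|\tau_b|*S_g\le C\,w*S_g.
$$

Let $G$ have the integrable density $w*S_g+w$. By (18), $G*\mu_j\ge cS_g$ for every $j$. Thus $I_\infty(g\mid G)\le C\int S_g<\infty$, and (C) fails by Lemma 5. ∎

### Proof of Proposition 1

Write $\sigma_j=j^\gamma$. Let $J\subset(0,\infty)$ be a compact interval of positive length, and let $\beta\ge0$. Then

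$$
\sum_j\sigma_j^{1+\beta}\int_J|\varphi(\sigma_jt)|^2\,dt
=\int_0^\infty|\varphi(u)|^2\sum_{j:\,u/\sigma_j\in J}\sigma_j^\beta\,du. \tag{19}
$$

The inner sum is locally bounded and has exact order $u^{1/\gamma+\beta}$ as $u\to\infty$.

(a) For any positive $G$, the density of $G*\mu_j$ is at most $C/\sigma_j$. Plancherel's identity gives

$$
I_\infty(\nu\mid G)\ge c\sum_j\sigma_j\int|\widehat\nu(t)|^2|\varphi(\sigma_jt)|^2\,dt.
$$

If $\nu\ne0$, then $|\widehat\nu|$ is bounded below on some such $J$ or on $-J$. Since $|\varphi|$ is even, (19) with $\beta=0$ proves (11).

(b) Choose $\xi>0$ with $(1+\xi)^2\le1+\varepsilon$. Let $G$ have density $(1+|x|)^{-1-\xi}$, and let $g\ne0$ be a Schwartz function with spectrum in $[1,2]$.

For $|y|\le2\sigma_j^{1+\xi}$ we have $(G*\mu_j)(y)\ge c\sigma_j^{-1-\varepsilon}$. This region contributes at most

$$
C\sigma_j^{1+\varepsilon}\int_1^2|\varphi(\sigma_jt)|^2\,dt
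$$

to $\chi(g*\mu_j\mid G*\mu_j)$. These contributions are summable by (19).

Since $|g|\le CG$, we also have $|g*\mu_j|^2/(G*\mu_j)\le C|g|*\mu_j$. The remaining region therefore contributes at most

$$
C\,P(|U|>\sigma_j^\xi)+C\int_{|x|>\sigma_j}|g(x)|\,dx.
$$

This decreases faster than every power of $j$. Hence $I_\infty(g\mid G)<\infty$, and (C) fails by Lemma 5. ∎

### Proof of Theorem 4

(a) Let $g\ne0$ be a Schwartz function with compact spectrum in $\{|t|>1\}$, and put $g_1=g*\phi\ne0$. Since $g*K=0$,

$$
S_g(x)^2=\sum_\ell b_\ell^2|g_1(x-\ell)|^2.
$$

Choose a half-open unit interval $E$ with $\int_E|g_1|>0$. Its integer translates are disjoint, so

$$
\Big(\int_E|g_1|\Big)\sum_\ell b_\ell\le\int S_g\le\|g_1\|\sum_\ell b_\ell. \tag{20}
$$

If $\sum_\ell b_\ell<\infty$, then (C) fails by Theorem 3.

Conversely, suppose that (C) fails, and take $J$ from statement 2 of Theorem 3. By Minkowski's inequality, $\sum_j|\varphi_j(t)|^2$ is finite on $J$. For $|t|<1$ we have $\varphi_j(t)\to\widehat K(t)>0$, so the open interval $J$ lies in $\{|t|>1\}$. The proof that 2 implies 3 gives $\int S_g<\infty$ for $g$ with compact spectrum in $J$. Now (20) gives $\sum_\ell b_\ell<\infty$.

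(b) Put $\gamma_{m\ell}=4^\ell c_m(\pi_\ell)$. The $m$th series is $\sum_\ell b_\ell^2\gamma_{m\ell}$. Let $\mathcal M$ be the set of $m$ for which $\sup_\ell\gamma_{m\ell}=\infty$.

If $\mathcal M$ is nonempty, let $m_1,m_2,\ldots$ list each of its elements infinitely often. Choose $\ell_1<\ell_2<\cdots$ with $\gamma_{m_k\ell_k}\ge4^k$. Put $N_{\ell_k}=4^{\ell_k-k}$, so that $b_{\ell_k}=2^{-k}$. Put $N_\ell=1$ at all other indices, and at every index if $\mathcal M$ is empty. Then $\sum_\ell b_\ell<\infty$, so (C) fails. Every series indexed by $\mathcal M$ diverges, since it has infinitely many terms of size at least one.

For the second sequence take $N'_\ell=N_\ell+\lceil4^\ell/\ell^2\rceil$. Then

$$
\sum_\ell b'_\ell=\infty,\qquad\sum_\ell(b'_\ell)^2<\infty,\qquad b'_\ell\ge b_\ell.
$$

By part (a), (C) holds for this sequence. The series indexed by $\mathcal M$ still diverge. For $m\notin\mathcal M$, the coefficients $\gamma_{m\ell}$ are bounded in $\ell$, so the $m$th series converges for both sequences. ∎
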